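# LIMIT LAWS OF THE FASTICA ALGORITHM FOR SOURCES WITH ARBITRARY TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known limit theorems for FastICA assume sources of finite variance and conclude that the separation error is asymptotically Gaussian. This paper removes the moment assumptions for smooth bounded odd nonlinearities such as "tanh" and "gauss". The analysis is local: the number of sources is fixed, the iteration starts at the correct solution, and the usual nondegeneracy condition holds. For arbitrary tails, the error of the gain matrix after any fixed number of steps is $O_p(N^{-1/2})$, and its subsequential limit laws are given by a random scalar recursion. In the symmetric algorithm, the two interference terms between a symmetric non-Gaussian source of finite variance and a second source are jointly asymptotically Gaussian if and only if the second source is attracted to the normal law. With "tanh", the symmetric algorithm converges with probability tending to one whatever the tails, whereas a stable interferer can drive the one-unit algorithm away from the correct solution.

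## 1. INTRODUCTION

Independent Component Analysis (ICA) recovers independent signals from their linear mixtures, and FastICA [2] is its most widely used algorithm. Tichavský, Koldovský and Oja [1, Proposition 1] derived Gaussian limits and closed form variances for its one-unit and symmetric versions; the one-unit variance also appears in [3]. They assume unit variance sources and a single iteration from the correct solution. Later work corrected the variances for asymmetric sources and treated the fixed points of the iteration [4, 5, 6]. A kurtosis-based variant was analyzed in growing dimension in [7]. All these results require finite variance and usually more, for example fourth moments in [6].

For impulsive sources of infinite variance, consistency results are available for other ICA methods [8, 9, 10]. To our knowledge, no limit law for FastICA has been published in this case, and it has not been established when the Gaussian approximation is valid.

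This paper derives the limit laws, for any fixed number of iterations and, for symmetric FastICA with "tanh" among other cases, also at convergence. The formulas of [1], as corrected in [4, 5], are the special case in which no single sample carries a visible share of the energy of a source.

Several ideas are borrowed. The criterion for normality parallels the theorem of Giné, Götze and Mason on Student's statistic [11]. Subsequential limits of self-normalized statistics built from the largest observations occur in [12], and nonlinear limit equations driven by extremes occur in M-estimation with infinite variance [13]. The proofs use Hájek's rank coupling [14] and the expansion of the symmetrization step from [1].

## 2. DATA MODEL AND THE METHOD

The data are

$$\mathbf X=\mathbf A\mathbf S,\tag{1}$$

where $\mathbf A$ is an invertible $d\times d$ matrix and $d\ge2$ is fixed. The rows of $\mathbf S$ are independent, and row $k$ consists of $N$ independent copies of a nonconstant random variable $s_k$. Products and functions of vectors are elementwise, and $\langle a\rangle=N^{-1}\sum_ta_t$. Convergence in distribution is written $\Rightarrow$.

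### 2.1. Preprocessing

Let $u_k$ be row $k$ of $\mathbf S$, centered by its sample mean $\bar s_k$ and divided by its sample standard deviation $\hat\sigma_k$, so that $\langle u_k\rangle=0$ and $\langle u_k^2\rangle=1$. Let $U$ have the rows $u_k$, and put $R=UU^T/N$. By equivariance [1], the whitened data may be taken to be $Z=R^{-1/2}U$. The correct initialization is then $W=I$.

### 2.2. The FastICA Algorithm

With $y_k$ denoting row $k$ of $WZ$, one step computes

$$W^+=g(WZ)Z^T/N-\operatorname{diag}\big(\langle g'(y_k)\rangle\big)W.\tag{2}$$

The one-unit version (1U) extracts a single source and normalizes the corresponding row of $W^+$. The symmetric version (SYM) extracts all sources and sets $W\leftarrow(W^+W^{+T})^{-1/2}W^+$. The standard nonlinearities are "tanh", "gauss" ($g(x)=xe^{-x^2/2}$) and "pow3" ($g(x)=x^3$).

For odd $g$, a step commutes with sign changes of rows. We remove the irrelevant sign flips by multiplying row $k$ of $W^+$ by $\hat\varsigma_k=\operatorname{sign}\hat\tau_k$, where
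$$\hat\mu_k=\langle u_kg(u_k)\rangle,\qquad\hat\rho_k=\langle g'(u_k)\rangle,\qquad\hat\tau_k=\hat\mu_k-\hat\rho_k.$$

### 2.3. Measure of the separation quality

As in [1], the gain matrix is $G=WR^{-1/2}$, so that $y_k=\sum_\ell G_{k\ell}u_\ell$. Thus $G_{k\ell}^2$ is the relative sample power of source $\ell$ in output $k$, which is meaningful without any moments. The gain after $n$ steps is $G^{(n)}$, and its limit is $G^{(\infty)}$. For 1U, only the extracted row is meant.

## 3. SPIKE PROFILE OF A SOURCE

Call a source *light* if its variance is finite and *heavy* otherwise. Let $\theta^{\ell,N}$ list the entries of $u_\ell/\sqrt N$ by decreasing modulus (positive first in ties), followed by zeros. This *spike profile* lies in the set
$$\Big\{\theta:\ |\theta_1|\ge|\theta_2|\ge\cdots,\ \textstyle\sum_{j\ge1}\theta_j^2\le1\Big\},$$
which is compact under coordinatewise convergence. For $\theta$ in this set, put $\theta_0=(1-\sum_{j\ge1}\theta_j^2)^{1/2}$.

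The variables $\hat r_{k\ell}=\sqrt NR_{k\ell}$, $k\neq\ell$, are always tight (Lemma 1). Call a sequence of sample sizes *regular* if all the profiles, together with the $\hat r_{k\ell}$ of pairs of heavy sources, converge jointly in distribution along it. Every sequence has a regular subsequence. Denote the limiting profiles by $\theta^\ell$.

Three classical results identify them.

**(F1)** $\theta^{\ell,N}\to0$ in probability if and only if $s_\ell$ is in the domain of attraction of the normal law (DAN), that is, $\mathrm E[s_\ell^2;|s_\ell|\le x]$ is slowly varying [17]. This class includes all light sources.

**(F2)** Say that $s_\ell$ is of *stable type* if $\mathrm P(|s_\ell|>x)$ is regularly varying with index $-\alpha$, $0<\alpha<2$, and $\mathrm P(s_\ell>x)/\mathrm P(|s_\ell|>x)\to p_+$. Then [18]

$$\theta_j^\ell=\varepsilon_j\Gamma_j^{-1/\alpha}\Big(\sum_i\Gamma_i^{-2/\alpha}\Big)^{-1/2},\qquad\theta^\ell_0=0.\tag{3}$$

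Here $\Gamma_j$ are the arrival times of a unit Poisson process, and $\varepsilon_j$ are independent signs with $\mathrm P(\varepsilon_j=1)=p_+$.

**(F3)** If $s_\ell$ has a density and $\mathrm P(|s_\ell|>x)$ is slowly varying, then $|\theta_1^\ell|=1$ [19].

These results are stated in the literature for uncentered samples. Appendix A shows that centering does not affect them.

## 4. ANALYSIS

Let $\xi_k$ be the standardized version of $s_k$ if $s_k$ is light, and let $\xi_k=0$ if it is heavy. Define

$$\begin{gathered}\mu_k=\mathrm E[\xi_kg(\xi_k)],\qquad\rho_k=\mathrm Eg'(\xi_k),\qquad\eta_k=\mathrm Eg(\xi_k),\\ \tau_k=\mu_k-\rho_k,\qquad v_k=\mathrm Eg^2(\xi_k)-\eta_k^2-\mu_k^2.\end{gathered}\tag{4}$$

The following assumptions hold in all the propositions.

**(A1)** The function $g$ is odd and twice continuously differentiable, and one of two conditions holds:

- (a) $g,g',g''$ are bounded;
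- (b) $|g''(x)|\le C(1+|x|)^q$ for some $q\ge0$, and each extracted source has a finite absolute moment of order $2q+4$.

**(A2)** $\tau_k\ne0$ for each extracted source, except that in SYM one source may be Gaussian.

Case (a) covers "tanh" and "gauss" and needs no moments. For these two, a heavy source has $\tau_k=-1$. Case (b) covers "pow3" under the sixth moment condition used in [1]. Put $\varsigma_k=\operatorname{sign}\tau_k$. For a Gaussian source, let $\varsigma_k$ be a fair random sign independent of everything else.

Fix a regular sequence and $k\ne\ell$, and write $\theta=\theta^\ell$. Take copies $\xi_{k1},\xi_{k2},\dots$ of $\xi_k$ and standard normal variables $\zeta,\zeta'$, all independent of each other and of the profiles. Define the random function

$$H_{k\ell}(x)=\sum_{j\ge1}\theta_j\big[g(\xi_{kj}+\theta_jx)-\eta_k-\mu_k\xi_{kj}-\rho_k\theta_jx\big]+\theta_0\sqrt{v_k}\,\zeta.\tag{5}$$

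Define $H_{\ell k}$ likewise, with fresh variables. If one of the two sources is light, say source $k$, put

$$r=\sum_{j\ge1}\theta_j\xi_{kj}+\theta_0\zeta'.\tag{6}$$

If both are heavy, let $r$ be the limit of $\hat r_{k\ell}$; it is zero if one of them is of stable type (Appendix C). Finally, let

$$T^{1U}(x)=\frac{H_{k\ell}(x)}{\tau_k},\qquad T^{SYM}(x)=\frac{\varsigma_kH_{k\ell}(x)-\varsigma_\ell H_{\ell k}(-x-r)-|\tau_\ell|\,r}{|\tau_k|+|\tau_\ell|}.\tag{7}$$

**Proposition 1.** Start FastICA at $W=I$. Put $x_0=-r/2$ and $x_{n+1}=T(x_n)$, with the appropriate $T$ from (7).

(i) For every fixed $n$, $G^{(n)}-I=O_p(N^{-1/2})$. Along every regular sequence,
$$\sqrt N\,G^{(n)}_{k\ell}\Rightarrow x_n.$$
In SYM this holds jointly with $\sqrt N\,G^{(n)}_{\ell k}\Rightarrow-x_n-r$.

(ii) In each of the following cases the algorithm converges with probability tending to one, $x_n$ converges almost surely to a fixed point $x_\infty$ of $T$, and (i) also holds for $n=\infty$:

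1. SYM with "tanh", with no restriction on the tails; here the fixed point is unique.
2. SYM with "gauss", if all heavy sources, with at most one exception, are of stable type.
3. 1U with "tanh" or "gauss", if the extracted source is heavy; here $x_\infty=0$.
4. Either version, if all sources are in DAN.

(iii) Consider SYM with "tanh" or "gauss", with at most one heavy source and no Gaussian source. Any data-dependent orthogonal initialization that tends to $I$ in probability leads to the same $G^{(\infty)}$, with probability tending to one.

The next result determines when the Gaussian approximation is valid.

**Proposition 2.** Let source $k$ be light and start at $W=I$. Let $1\le n<\infty$, or $n=\infty$ in a case covered by Proposition 1(ii).

(i) If $s_\ell$ is in DAN, then $\sqrt NG^{(n)}_{k\ell}\Rightarrow\mathcal N(0,V_{k\ell})$, where

$$V^{1U}_{k\ell}=\frac{v_k}{\tau_k^2},\qquad V^{SYM}_{k\ell}=\frac{v_k+v_\ell+\tau_\ell^2}{(|\tau_k|+|\tau_\ell|)^2}.\tag{8}$$

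(ii) Suppose that $\xi_k$ is symmetric and non-Gaussian, or that $\mathrm E\xi_k^4\ne3$ (possibly infinite). In SYM, $\sqrt N(G^{(n)}_{k\ell},G^{(n)}_{\ell k})$ has a jointly Gaussian limit if and only if $s_\ell$ is in DAN.

The convergence in Proposition 1(ii) does not extend to the one-unit extraction of a light source in general.

**Proposition 3.** Consider 1U with "tanh", started at the correct solution for a light source $k$ with unbounded support. Suppose that every other source is light or of stable type, and that at least one is of stable type. Then there is $\epsilon>0$ such that
$$\liminf_{N\to\infty}\ \mathrm P\big(|G^{(n)}_{k\ell}|>\epsilon\text{ for some }n\text{ and some }\ell\ne k\big)>0.$$

*Proofs:* See the Appendix.

Three remarks help to interpret these results.

(1) A leak of size $x/\sqrt N$ multiplied by a spike of size $\theta_j\sqrt N$ moves the argument of $g$ by $\theta_jx$. This shift does not vanish, so the Taylor expansion used in [1] fails and (5) is nonlinear. Without spikes, $T$ is constant, and one step gives the same limit law as full convergence.

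(2) Consider SYM with "tanh" or "gauss", a light source $k$, and a heavy source $\ell$ with $\theta_0=0$. The equation $T(x)=x$ then reduces to

$$\sum_j\theta_j\,\psi(\xi_{kj}+\theta_jx)=0,\qquad\psi(z)=g(z)-\eta_k-(\mu_k+\varsigma_k)z.\tag{9}$$

(3) All limits are in distribution, and convergence of moments is not claimed. Where the limit is zero, as for two sources of stable type, the faster rate is not determined here.

## 5. EXAMPLE OF UTILIZATION

The Smart FastICA of [1] estimates the error by inserting sample values into the variance formulas. With heavy sources these formulas can be wrong (Example 1 below). A replacement is to shuffle each estimated source in time and separate again. Such resampling was proposed for ICA in [15], and permutations were used in regression without second moments in [16]. For symmetric FastICA it is valid for all tails, even when no limit law exists along the full sequence.

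Run SYM with "tanh" as in Proposition 1, and let $Y=G^{(\infty)}U$ be the output. Permute the entries of each row of $Y$ uniformly and independently. Treat the result as a source matrix, whiten it as in Section 2.1, run SYM from $W=I$, and call the limiting gain $G^*$. A run that does not converge is assigned the gain $I$. Let $\mathcal F$ be the $\sigma$-field generated by the unordered samples of the $d$ sources.

**Proposition 4.** The bounded Lipschitz distance between the law of $\sqrt N(G^*-I)$ given the data and the law of $\sqrt N(G^{(\infty)}-I)$ given $\mathcal F$ tends to zero in probability.

## 6. EXAMPLES

Both examples are analytic and use "tanh".

*Example 1.* Let source $k$ be light and symmetric, and let source $\ell$ satisfy (F3). The solution of (9) is $x_\infty=-\theta_1\xi_{k1}$. Hence, in SYM,
$$\sqrt N\,G^{(\infty)}_{k\ell}\Rightarrow\xi_k.$$
The error has the distribution of the source itself. For a BPSK source it takes the two values $\pm1$. Its variance is 1, while (8) gives $(1+|\tau_k|)^{-2}\approx0.56$.

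*Example 2.* Let $d=2$, with source $k$ Laplace and source $\ell$ Cauchy. Write $\xi_k=\sigma\zeta$ as a Gaussian scale mixture. Stein's identity gives $\tau_k=\operatorname{Cov}(\sigma^2,g'(\sigma\zeta))<0$, so (A2) holds. By Proposition 3, 1U leaves the Laplace source with probability bounded away from zero.

SYM converges, and its limit law solves (9) with the weights (3) for $\alpha=1$. Even this marginal law is not Gaussian. Indeed, $|T'|<1$ (Appendix D) gives $|T(0)|\le2|x_\infty|$, while
$$\mathrm E[T(0)\mid\theta,\xi_{k1}]=-\frac{1-\mu_k}{1+|\tau_k|}\,\theta_1\xi_{k1}+O(1),\qquad\mu_k<1.$$
By Jensen's inequality, $\mathrm E\exp(cx_\infty^2)=\infty$ for every $c>0$.

## 7. APPENDIX - PROOFS OF THE PROPOSITIONS

Two lemmas are used throughout.

**Lemma 1.** Let $a,b\in\mathbb R^N$ with $\langle b\rangle=0$. If $b$ is uniformly shuffled, then $\mathrm E\langle ab\rangle^2\le\langle a^2\rangle\langle b^2\rangle/(N-1)$.

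*Proof.* Expand the square, using $\mathrm Eb_t^2=\langle b^2\rangle$ and $\mathrm Eb_tb_{t'}=-\langle b^2\rangle/(N-1)$ for $t\ne t'$. ∎

**Lemma 2.** Let $B_0$ be diagonal with nonnegative entries, at most one of them zero. For $B$ near $B_0$, let $\beta$ be the norm of its off-diagonal part. There is a smooth skew-symmetric $\Lambda(B)$ with
$$\Lambda_{k\ell}(B)=\frac{B_{k\ell}-B_{\ell k}}{B_{kk}+B_{\ell\ell}}+O(\beta^2),$$
where the remainder has derivative $O(\beta)$. If $\min_kB_{kk}>C\beta^2$ for a suitable constant $C$, then $(BB^T)^{-1/2}B=e^{\Lambda(B)}$.

*Proof.* Apply the implicit function theorem to $Be^{-\Lambda}-e^{\Lambda}B^T=0$. At diagonal $B$ and $\Lambda=0$, the derivative in $\Lambda$ multiplies entry $(k,\ell)$ by $-(B_{kk}+B_{\ell\ell})\ne0$. Hence the remainder and its derivative vanish on diagonal matrices, which gives both bounds.

The symmetric matrix $P=Be^{-\Lambda}$ has diagonal entries $B_{kk}+O(\beta^2)$ and off-diagonal entries $O(\beta)$. Taking the Schur complement at the smallest diagonal entry shows that $P$ is positive definite under the stated condition. Then $P=(BB^T)^{1/2}$. ∎

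### A. Empirical distributions and tightness

Events of vanishing probability, such as $\hat\sigma_k=0$ or $\det R=0$, are ignored. In case (a), put $q=0$.

The empirical law of $u_k$ converges almost surely to the law of $\xi_k$ in the Wasserstein distance of order $p$. Here $p=1$ for a heavy source, $p=2q+4$ for an extracted source in case (b), and $p=2$ otherwise. For light sources this is the law of large numbers.

For a heavy source, note that clipping cannot increase the sample variance. Therefore $\hat\sigma_k\to\infty$, and the empirical law of the uncentered row divided by $\hat\sigma_k$ tends to the point mass at 0. The row $u_k$ is a translate of that row with mean zero and second moment one. Uniform integrability forces the shift $\bar s_k/\hat\sigma_k$ to tend to zero, which proves the claim.

This also shows that centering does not affect (F1)–(F3) for heavy sources. For light sources, $\max_t|u_{kt}|/\sqrt N\to0$ directly. Moreover, $\hat\mu_k\to\mu_k$ and $\hat\rho_k\to\rho_k$.

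For an extracted Gaussian source, the delta method shows that $\sqrt N\hat\tau_k$ has a centered normal limit. Its influence function is $xg(x)-g'(x)-a_1x-a_2(x^2-1)$ for some constants $a_1,a_2$. If this vanished identically, polynomial growth would force $g(x)=a_1+a_2x$. Under (A1) all the $\tau_\ell$ would then vanish, contrary to (A2). Thus the limit is nondegenerate, and $\hat\varsigma_k$ is asymptotically a fair sign.

Put $\lambda_k=(1+|u_k|)^q$. Let $K$ be the sum of the following quantities, where $k$ ranges over the extracted sources:

- $1/(\sqrt N|\hat\tau_k|)$;
- $|\hat r_{\ell m}|$ and $\sqrt N|\langle g'(u_k)u_\ell u_m\rangle|$, for $\ell\ne m$;
- $\sqrt N|\langle g(u_k)u_\ell\rangle|$ and $\sqrt N|\langle g''(u_k)u_\ell\rangle|$, for $\ell\ne k$;
- $\langle(\lambda_k+|g'(u_k)|)u_\ell^2\rangle$ for all $\ell$, and $\langle\lambda_k|u_ju_\ell u_m|\rangle$ for $j,\ell,m$ not all equal.

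Then $K=O_p(1)$. The first item has just been handled. Given $\mathcal F$, the rows are shuffled uniformly and independently, so Lemma 1 handles the second and third items. The conditional means in the last item factorize over the rows, and each row other than $k$ enters with power at most two.

### B. Reduction to scalar recursions

This step is deterministic. Consider a sequence of matrices $U$ with standardized rows, for which $K$ is bounded and the empirical laws converge as in A.

In SYM write $W=\exp(\Omega/\sqrt N)$ with $\Omega$ skew-symmetric. In 1U write $W_{k\ell}=\Omega_{k\ell}/\sqrt N$ for $\ell\ne k$, with $W_{kk}>0$. Put $x_{k\ell}=\Omega_{k\ell}-\hat r_{k\ell}/2$. In SYM this gives $x_{\ell k}=-x_{k\ell}-\hat r_{k\ell}$.

Let $\mathbf x$ be the vector of free coordinates, with the maximum norm, and let $\delta=(1+\|\mathbf x\|)/\sqrt N$. Since $R^{-1/2}=I-(R-I)/2+O(1/N)$,

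$$G_{k\ell}=x_{k\ell}/\sqrt N+O(\delta^2),\qquad G_{kk}=1+O(\delta^2).\tag{10}$$

Define

$$\Phi_{k\ell}(x)=\sqrt N\big\langle g(u_k+xu_\ell/\sqrt N)\,u_\ell\big\rangle,\qquad\hat H_{k\ell}(x)=\Phi_{k\ell}(x)-\hat\rho_kx-\hat\mu_k\hat r_{k\ell}.\tag{11}$$

Let $\hat T_{k\ell}$ be (7) with all quantities replaced by their hatted versions.

**Lemma 3.** One FastICA step maps $x_{k\ell}$ to $\hat T_{k\ell}(x_{k\ell})+\mathcal E_{k\ell}(\mathbf x)$, where $\mathcal E$ and its gradient are $O(N^{-1/2})$ uniformly on bounded sets. In case (a), if no extracted source is Gaussian, then also $\mathcal E=O(\sqrt N\delta^2)$ uniformly for $\delta$ below a positive constant.

*Proof.* Put $F_{k\ell}=\langle g(y_k)u_\ell\rangle$ and $D_k=\langle g'(y_k)\rangle$, so that
$$W^+=FR^{-1/2}-\operatorname{diag}(D_k)W.$$
Regard $F$ and $D$ as functions of $G$ on the convex set $\|G-I\|\le C\delta$. If $\mathbf x$ is bounded, then $|y_k-u_k|\le C'$ entrywise, because $|u_{\ell t}|\le\sqrt N$. Thus $|g''(y_k)|=O(\lambda_k)$ in both situations of the lemma. For $m\ne\ell$,

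$$\frac{\partial F_{k\ell}}{\partial G_{km}}=\langle g'(u_k)u_\ell u_m\rangle+O\Big(\delta\sum_j\langle\lambda_k|u_ju_\ell u_m|\rangle\Big)=O(\delta).\tag{12}$$

For $m=\ell$, the derivative $\langle g'(y_k)u_\ell^2\rangle$ is bounded.

Move row $k$ of $G$ along a segment to $e_k+x_{k\ell}e_\ell/\sqrt N$, or to $e_k$, where $e_j$ are the unit vectors. By (10) and (12),

$$F_{k\ell}=\Phi_{k\ell}(x_{k\ell})/\sqrt N+O(\delta^2),\qquad F_{kk}=\hat\mu_k+O(\delta^2),\qquad D_k=\hat\rho_k+O(\delta).\tag{13}$$

In particular, $F_{k\ell}=O(\delta)$ for $\ell\ne k$. Substitution gives

$$W^+_{k\ell}=\frac{\hat H_{k\ell}(x_{k\ell})+\hat\tau_k\hat r_{k\ell}/2}{\sqrt N}+O(\delta^2),\qquad W^+_{kk}=\hat\mu_k-D_k+O(\delta^2).\tag{14}$$

On bounded sets, each remainder $O(\delta^i)$ in (10), (13) and (14) has $\mathbf x$-gradient $O(N^{-i/2})$. This follows from the chain rule, (12), and the estimate
$$\langle g'(y_k)u_\ell^2\rangle-\Phi'_{k\ell}(x_{k\ell})=O(N^{-1/2}).$$
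To check the estimate, note that the two arguments of $g'$ differ by
$$O\Big(N^{-1/2}\sum_{j\ne\ell}|u_j|+N^{-1}|u_\ell|\Big),$$
and use $|u_{\ell t}|\le\sqrt N$ and the last item in $K$.

On bounded sets we also have

$$D_k=\hat\rho_k+o(N^{-1/2}).\tag{15}$$

Indeed, $\langle(g''(y_k)-g''(u_k))^2\rangle\to0$ uniformly, by continuity of $g''$ and uniform integrability of $\lambda_k^2$. So $\partial D_k/\partial G_{km}=\langle g''(u_k)u_m\rangle+o(1)=o(1)$ for $m\ne k$, while $G_{kk}-1=O(1/N)$.

For 1U, normalize the row in (14). For SYM, apply Lemma 2 to $B=\operatorname{diag}(\hat\varsigma_k)W^+$. Its positivity condition holds even for a Gaussian source, since (15) gives $B_{kk}\ge(1/K-o(1))N^{-1/2}$ while $\beta^2=O(1/N)$. In both versions, subtracting $\hat r_{k\ell}/2$ from the new $\Omega_{k\ell}$ yields the claim. ∎

### C. Limit of the scalar maps

We show that along a regular sequence
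$$(\hat H_{k\ell},\hat H_{\ell k},\hat r_{k\ell})\Rightarrow(H_{k\ell},H_{\ell k},r),$$
jointly with the two profiles and signs. For 1U, the quantities belonging to output $\ell$ are omitted. Functions carry the topology of $C^1$ convergence on compact sets. On such sets $\Phi,\Phi',\Phi''$ are $O(K)$, which gives tightness. It remains to identify the finite-dimensional limits.

Given $\mathcal F$, construct the rows independently as follows. For a light source, draw fresh independent copies $\xi_{k1},\dots,\xi_{kN}$ of $\xi_k$ and arrange the entries of $u_k$ in the same rank order, breaking ties at random. For a heavy source, shuffle $u_k$ uniformly and put $\xi_{kt}=0$. This preserves the law of $U$. By A, $N^{-1}\sum_t|u_{kt}-\xi_{kt}|^p\to0$ in probability.

Put $\vartheta=u_\ell/\sqrt N$. In $\Phi_{k\ell}(x)=\sum_t\vartheta_tg(u_{kt}+x\vartheta_t)$, we may replace $u_{kt}$ by $\xi_{kt}$ with error $o_p(1)$. At $x=0$ this follows from Lemma 1. For $|x|\le M$, the derivative of the error is at most $\sum_t\vartheta_t^2\omega_t$, where
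$$\omega_t=\sup_{|b|\le M}|g'(u_{kt}+b)-g'(\xi_{kt}+b)|.$$
Its mean over the shuffle of $\vartheta$ is $\langle\omega\rangle=o_p(1)$.

If $k$ is light, Lemma 1 permits the same replacement in $\hat r_{k\ell}=\sum_t\vartheta_tu_{kt}$. If $k$ is heavy, then $\hat\mu_k\hat r_{k\ell}=o_p(1)$.

Relabel time in the order of $\theta^N=\theta^{\ell,N}$. Since $\sum_j\theta_j^N=0$ and $\sum_j(\theta^N_j)^2=1$,

$$\hat H_{k\ell}(x)=\sum_{j\le N}\theta_j^N\big[g(\xi_{kj}+\theta^N_jx)-\eta_k-\mu_k\xi_{kj}-\rho_k\theta^N_jx\big]+o_p(1).\tag{16}$$

With $h_k(z)=g(z)-\eta_k-\mu_kz$, the $j$-th term equals
$$\theta_j^Nh_k(\xi_{kj})+x(\theta^N_j)^2\big(g'(\xi_{kj})-\rho_k\big)+O\big(|\theta^N_j|^3(1+|\xi_{kj}|)^q\big).$$
As $|\theta_j^N|\le j^{-1/2}$, the last two parts summed over $j>J$ are $O(J^{-1/2})$ in $L^1$, uniformly in $N$.

Given $\mathcal F$, the vector $\sum_{j>J}\theta_j^N(h_k(\xi_{kj}),\xi_{kj})$ is independent of the first $J$ terms. By Lindeberg's theorem, its bounded Lipschitz distance from the centered normal law with covariance
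$$\Big(1-\sum_{j\le J}(\theta_j^N)^2\Big)\operatorname{diag}(v_k,\mathrm E\xi_k^2)$$
tends to zero as $J\to\infty$, uniformly in $N$. Letting $N\to\infty$ and then $J\to\infty$ gives (5), and also (6) when $k$ is light. The series (5) converges almost surely. At $x=0$ its terms are conditionally independent and centered with summable variances, and the differentiated series converges uniformly on compact sets.

For joint convergence there are three cases.

- If $k$ is light and $\ell$ is heavy, the same argument gives $\hat H_{\ell k}\to0$.
- If both are heavy, both functions are, up to $o_p(1)$, continuous functions of the profiles.
- If both are light, (16) equals $\sum_t\vartheta_th_k(\xi_{kt})+o_p(1)$. Replacing $\vartheta_t$ by $\xi_{\ell t}/\sqrt N$ there and in $\hat r_{k\ell}$ makes an error of vanishing conditional variance. The central limit theorem then applies to the uncorrelated variables $h_k(\xi_k)\xi_\ell$, $h_\ell(\xi_\ell)\xi_k$ and $\xi_k\xi_\ell$.

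The sign of a Gaussian source depends only on its unordered sample. It is therefore independent of the $\xi$'s and of the other profiles.

Finally, let both sources be heavy with $\theta^\ell_0=0$ almost surely. The first $J$ terms of $\hat r_{k\ell}$ have conditional absolute mean at most $J\langle|u_k|\rangle\to0$. By Lemma 1, the rest has conditional second moment at most $2\sum_{j>J}(\theta_j^N)^2$. Hence $r=0$.

### D. Proof of Proposition 1

It suffices to find, within any subsequence, a further subsequence along which the assertions hold. Choose one along which $K$, all the $\hat H$ and $\hat r$, the signs, the profiles and the empirical laws converge jointly in distribution. By Skorokhod's theorem we may assume that they converge almost surely, the data being redrawn from their conditional law given these statistics.

For almost every outcome, B applies. The FastICA map then converges in $C^1$ on bounded sets to the coordinatewise map $(T_{k\ell})$. The start $W=I$ means $x_{k\ell}=-\hat r_{k\ell}/2$. Together with (10), this proves (i).

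Suppose each limiting scalar orbit converges to a fixed point at which $|T'|<1$. Take any sufficiently small ball about the vector of these fixed points. For large $N$, the FastICA map is a contraction of this ball into itself, and its orbit enters the ball after a fixed number of steps. So (ii) follows once this property of the scalar orbits is verified.

*No spikes.* If both sources are in DAN, then $T$ is constant. This proves case 4 and covers pairs of light sources in cases 1 and 2.

*SYM, $k$ light and $\ell$ heavy.* Here $T(x)=(\varsigma_kH_{k\ell}(x)-r)/(1+|\tau_k|)$, so

$$\sup|T'|\le\frac{\sup|g'-\rho_k|}{1+|\tau_k|}<1.\tag{17}$$

For "tanh", the last inequality follows from $0<g'\le1$ and $0<\rho_k<1$. For "gauss", it follows from $-\tfrac12<-2e^{-3/2}\le g'\le1$ and
$$\rho_k+|\tau_k|\ge\mu_k>0,\qquad\rho_k-|\tau_k|\le\tfrac12(\rho_k+\mu_k)=\tfrac12\mathrm Ee^{-\xi_k^2/2}\le\tfrac12.$$

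*SYM, both heavy.* Put $\phi_\ell(x)=\sum_{j\ge1}\theta^\ell_jg(\theta_j^\ell x)+(\theta_0^\ell)^2x$. Then
$$T(x)=x-\tfrac12\big[\phi_\ell(x)+\phi_k(x+r)\big].$$
For "tanh", each $\phi$ is odd with $0<\phi'\le1$, so $0\le T'<1$. The bracket is strictly increasing and has a zero between $0$ and $-r$. All orbits therefore converge monotonically to this unique fixed point. In case 2 we have $r=0$, so the start $x_0=0$ is fixed, and $T'(0)=0$.

*1U, $k$ heavy.* Here $T(x)=x-\phi_\ell(x)$. Both nonlinearities satisfy $0<g(z)/z\le1$, so $0<\phi_\ell(x)/x\le1$. All orbits tend to 0, and $T'(0)=0$. This completes (ii).

For (iii), add the initial matrix to the Skorokhod statistics. Then the start satisfies $\|\mathbf x\|\le\epsilon_N\sqrt N$, where $\epsilon_N\to0$ and we may take $\epsilon_N\sqrt N\to\infty$. We always have $|\hat H_{k\ell}'|\le\sup|g'-\hat\rho_k|$. Also,

$$|\hat H'_{k\ell}(x)|\le|\hat H'_{k\ell}(0)|+C\big\langle u_\ell^2\min(1,|xu_\ell|/\sqrt N)\big\rangle.\tag{18}$$

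For light $\ell$, the right side tends to zero on $|x|\le2\epsilon_N\sqrt N$, because $H_{k\ell}$ is constant and $u_\ell^2$ is uniformly integrable.

By (17) and Lemma 3, there is $c<1$ such that the next iterate satisfies $\|\mathbf x'\|\le c\|\mathbf x\|+C$ whenever $\|\mathbf x\|\le\epsilon_N\sqrt N$. The orbit thus enters a fixed invariant ball, which can be chosen to contain the start $W=I$. On this ball the FastICA map is a contraction for large $N$. ∎

### E. Proof of Proposition 2

If $s_\ell$ is in DAN, both profiles vanish. Then $H_{k\ell}$, $H_{\ell k}$ and $r$ are independent centered normal variables with variances $v_k$, $v_\ell$ and 1, along every regular sequence. This gives (8) and the joint normality.

Conversely, let $s_\ell$ be outside DAN. By (F1), some regular sequence has $\mathrm P(\theta_1\ne0)>0$. A jointly Gaussian limit would make $r$ in (6) Gaussian, hence standard normal. By the conditional Jensen inequality, $\mathrm E|r|^m\ge\mathrm E|\theta_1|^m\,\mathrm E|\xi_k|^m$, so all moments of $\xi_k$ are finite.

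Let $\kappa_i$ be the cumulants of $\xi_k$. Take $m=4$ if $\kappa_4\ne0$. Otherwise $\xi_k$ is symmetric and non-Gaussian; let $m$ be the least $i>2$ with $\kappa_i\ne0$. It exists because the normal law is determined by its moments, and it is even.

Given $\theta$, the variable $r$ has mean zero, variance one and higher cumulants $\kappa_i\sum_{j\ge1}\theta_j^i$. Therefore
$$\mathrm Er^m-\mathrm E\zeta^m=\kappa_m\,\mathrm E\sum_{j\ge1}\theta_j^m\ne0,$$
a contradiction. ∎

### F. Proof of Proposition 3

Drop the index $k$ from the constants. The function $z\mapsto\tanh^2\sqrt z$ is concave, so $\mathrm Eg^2(\xi_k)\le\tanh^21$. Hence
$$0<\mu\le\tanh1<0.77,\qquad\rho=1-\mathrm Eg^2(\xi_k)>0.41.$$
Thus $|\tau|<\rho$. Put $\gamma=(\rho-|\tau|)/4$.

*The limiting orbit escapes with positive probability.* Take $\ell$ of stable type and put $\Psi(x)=\sum_j\theta_j[g(\xi_{kj}+\theta_jx)-\eta]$. In the variable $z=x+r$, the recursion is
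$$z'=(\Psi(x)-\rho z)/\tau,\qquad z_0=r/2.$$
For every $J$,

$$|\Psi(x)|\le|\Psi(0)|+2J+|x|\sum_{j>J}\theta_j^2.\tag{19}$$

As $g$ is bounded, this gives $|\Psi(x)|\le C+\gamma|x|$ with a finite random $C>0$ that does not depend on $\xi_{k1}$. Since $\theta_1\ne0$ and $\xi_{k1}$ is unbounded, $|r|\ge4C/\gamma$ with positive probability. On this event, $|z|\ge|r|/2$ implies $|x|\le3|z|$ and
$$|\tau||z'|\ge(\rho-3\gamma)|z|-C\ge(|\tau|+\gamma/2)|z|.$$
Hence $|x_n|\to\infty$.

*The algorithm follows it to a fixed distance.* Work on the Skorokhod space of D, on the escape event. For each heavy source $m$, the bound (19) also holds for $\Phi_{km}$ with $\theta^{m,N}$ in place of $\theta$. Since $\theta^m_0=0$, for large $N$ we get
$$|\hat H_{km}(x)+\hat\rho_kx|\le C+\gamma|x|\quad\text{for all }x.$$
For each light source $m$, (18) gives $|\hat H_{km}(x)|\le C+|\tau||x|/2$ on $|x|\le\epsilon\sqrt N$, if $\epsilon$ is small.

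Let $a$ and $b$ be the maxima of $|x_{km}|$ over the heavy and the light interferers, with $b=0$ if there are no light ones. By Lemma 3, for large $M$, small $\epsilon$ and large $N$,
$$\max(b,M)\le a\le\epsilon\sqrt N\quad\text{implies}\quad a'\ge(1+\gamma/|\tau|)\,a,\quad b'\le a.$$
In the limiting recursion, the light coordinates are constant after one step and $a\to\infty$. So the hypothesis holds at some fixed step for all large $N$. It then persists until $a>\epsilon\sqrt N$, at which point some $|G_{km}|$ exceeds $\epsilon/2$.

Here $\epsilon>0$ depends on the outcome. If the proposition failed, there would be $N_i\to\infty$ and $\epsilon_i\to0$ along which its probability tends to zero. The argument above and Fatou's lemma exclude this. ∎

### G. Proof of Proposition 4

The rows of $Y$ are standardized, and $\langle(y_k-u_k)^2\rangle=O_p(1/N)$ by Proposition 1. Their empirical laws therefore have the same limits as those of $U$. By (10), (13) and (15),
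$$\langle y_kg(y_k)\rangle-\langle g'(y_k)\rangle=\sum_mG_{km}F_{km}-D_k=\hat\tau_k+o_p(N^{-1/2}).$$
So the signs $\hat\varsigma_k$ of $Y$ and $U$ agree with probability tending to one. As in A, the quantity $K$ of the shuffled $Y$ is tight.

Apply the same shuffles to $U$. Given the data, the shuffled $U$ has the law of $U$ given $\mathcal F$. We claim that $\hat r$ and $\Phi$ of the two shuffled arrays differ by $o_p(1)$, uniformly on compact sets.

For $\hat r$ and $\Phi(0)$, apply Lemma 1 to one row at a time. In $\Phi'_{k\ell}$, row $k$ is replaced as in C. To replace row $\ell$, note that $b\mapsto b^2g'(a+xb)$ has derivative at most $C(1+|x|)|b|$ in modulus for $|b|\le1$. By the Cauchy–Schwarz inequality, the change is at most
$$2C(1+|x|)\langle(y_\ell-u_\ell)^2\rangle^{1/2}=o_p(1).$$

Now apply the subsequence argument of D to both arrays jointly. They have the same limiting maps, and for "tanh" these have unique fixed points. The two values of $\sqrt N(G-I)$ at convergence therefore differ by $o_p(1)$. The conditional expectation of this difference, truncated at 2 in norm, bounds the bounded Lipschitz distance and tends to zero in probability. ∎
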